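# Finite Message Alphabets Triple the Worst-Case Detection Deadline of Networked Learners

Claude

*Autonomous unpublished manuscript*

***Abstract*—We consider learners on a known network who hold conditionally independent, equally accurate binary predictions of a common label. Each learner must decide by a deadline. With unlimited links, $d$ time slots give every learner the optimal error exponent of its $d$-hop cluster. We determine how long this takes when each link carries one symbol per slot from an alphabet whose size does not depend on the network. For $d\ge3$, the worst case over networks is exactly $3d-4$ slots. On every network, a clustering scheme with $O(d/\varepsilon)$ symbols gives all learners a fraction $1-\varepsilon$ of their exponents by that slot. One slot earlier, no finite alphabet guarantees any positive fraction, even with interactive and randomized protocols. The networks that prove this are very large and have very large degrees. We also give a scheme that serves all cluster levels at once, each within $(3+\varepsilon)d$ slots, with an alphabet that does not depend on $d$. Hence the worst-case speed at which finite alphabets can bring evidence to all learners is one third of a hop per slot. On trees and on doubling networks the factor three disappears.**

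***Index Terms*—Event detection, networked learners, clustering, decentralized detection, error exponent, bandwidth, graph coverings.**

## I. Introduction

Many monitoring systems have more than one decision maker. Consider a flood warning network in which every town controls its own alarm. A town can lower its error probability by waiting for reports from distant gauges, but a late alarm is useless. The reports also travel over shared links, and each town has a different set of gauges within reach.

Canzian and van der Schaar [1] model this situation by letting each learner aggregate the local predictions of a *cluster*, the set of learners within $d$ hops. Their scheme forwards every prediction separately. A cluster of level $d$ is then heard in $d$ slots, but the load on a link grows with the network. They list scalability as their first open problem.

The natural remedy is to forward summaries. For a single decision maker this costs almost nothing, because partial sums can be quantized along a shortest-path tree. With many decision makers, one short summary must be useful to many overlapping clusters. The aim of this paper is to find how much timeliness this costs.

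We assume a known network, reliable links, conditionally independent predictions of equal accuracy, and decisions due at fixed deadlines. We prove the following.

1. With $O(d/\varepsilon)$ symbols per link, all learners of any network attain a fraction $1-\varepsilon$ of the error exponents of their level-$d$ clusters at slot $3d-4$, for $d\ge2$ (Theorem 1).
2. With an alphabet that depends only on $\varepsilon$ and on the local accuracy, they do so for all $d$ simultaneously, within $(3+\varepsilon)d$ slots (Theorem 2).
3. For every $d\ge3$, every finite alphabet and every $c>0$, there is a network on which every protocol leaves some learner with less than a fraction $c$ of its exponent at slot $3d-5$ (Theorem 3).

The third statement is the main result. It shows that a larger alphabet cannot gradually buy back the lost time. The worst-case deadline is $d$ for unlimited links, and at least $3d-4$ for every finite alphabet.

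Section II discusses earlier work, Section III gives the model, and Section IV describes the scheme. Section V states the guarantees, the converse, and the effect of the topology. Section VI concludes. Proofs are in the appendices.

## II. Related Works

The *decentralized detection* literature [2] mostly considers one fusion center. On trees of bounded height, finite alphabets preserve exponential decay of the error probability [3], [4]. On regular trees of growing height, the decay is subexponential for binary messages and for a class of node-oblivious rules [5], [6]. Kanoria and Montanari [5] ask, for a general rooted network, whether the error can decay exponentially in the number of observations within reach. We answer the worst-case version of this question in which every node is a root and extra time is allowed. Our obstruction differs from theirs, since it is already present at $d=3$.

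Works on *decentralized decision making* [7], [8] also let every agent decide, and compare its error with that of a centralized system. There the network is fixed and observations accumulate over time. Here the evidence comes from the size of a cluster, and the alphabet must work for all networks.

In *distributed computing*, our head selection is the greedy step of the Vitali covering lemma, a standard tool in network clustering [9]. A threshold at stretch three is known for compact routing [10], [11], where the limited resource is table size. The power of small sets to sway local majorities is studied in [12]. Our converse concerns arbitrary local summaries.

The converse adapts the *cluster trees* of Kuhn, Moscibroda and Wattenhofer [13], [14], in which vertex classes of very different sizes have identical local views. We use a version with many colors. Their bound relies on nodes not knowing the graph, whereas our learners know it, as in the supported model of [15]. We therefore hide the cluster tree in the *data*, using a common cover in the spirit of [16], [17].

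Our summation rule applies the recursive interval quantization used in *rate-limited estimation* [18] to the links of a tree. The ingredients of the scheme are thus familiar. To our knowledge, the matching converse is new.

## III. The Considered Detection Setting

The learners are the vertices of a finite connected undirected graph. As in [1], the cluster $\mathcal K_{i,d}$ of level $d$ is the set of learners at distance at most $d$ from learner $i$, and $K_{i,d}=|\mathcal K_{i,d}|$.

An event has a uniformly distributed label $y\in\{-1,+1\}$. Before slot 1, each learner $j$ obtains a local prediction $s_j\in\{-1,+1\}$. Given $y$, the predictions are independent, and each is wrong with probability $p\in(0,1/2)$. We fix $p$ and write

$$C=-\ln\big(2\sqrt{p(1-p)}\big),\qquad L=\ln\frac{1-p}{p}.$$

Note that $0<C<L/2$.

Each slot $t=1,2,\dots$ has two phases.

**1. Exchange:** each learner sends to each neighbor one symbol from an alphabet of size $m\ge2$. The symbol depends on the learner's prediction and on the symbols it received in earlier slots.

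**2. Decision:** each learner $i$ outputs $\hat y_i^t\in\{-1,+1\}$, using its prediction and everything it has received.

A *protocol* specifies all these rules. They may depend on the whole network, on the link and on the slot. They may also use shared randomness independent of the data.

## IV. The Proposed Scheme

### A. Performance metric

Let $P_i(T)=\Pr[\hat y_i^T\ne y]$. The best test based on $K$ predictions is the majority vote. Its error probability is at most $e^{-CK}$, and equals $e^{-(C+o(1))K}$ as $K\to\infty$.

We say that a protocol *serves level $d$ at slot $T$ with efficiency $c$* if

$$P_i(T)\le \exp(-c\,C\,K_{i,d})\quad\text{for every learner } i. \tag{1}$$

Forwarding all predictions over unlimited links serves level $d$ at slot $d$ with efficiency 1. A protocol may use predictions from outside $\mathcal K_{i,d}$ to satisfy (1). Unlike the average delay of [1], this metric refers to a hard deadline.

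### B. Head selection rule

Fix $d\ge2$, and call $\mathcal K_{i,d-2}$ the *core* of $i$. Rank the learners by nonincreasing $K_{i,d}$, breaking ties arbitrarily. In this order, declare a learner a *head* if its core is disjoint from the cores of all earlier heads.

Every learner $i$ is a head, or its core meets that of a higher-ranked head. Let $h(i)$ be the highest-ranked head within distance $2d-4$ of $i$. Then

$$K_{h(i),d}\ge K_{i,d}. \tag{2}$$

### C. Aggregation rule

Define

$$u(g,t)=\Pr[\mathrm{Bin}(t,1-1/m)<g].$$

Consider a rooted tree of height at most $g$ in which node $j$ holds a number $a_j\in[0,n_j]$, where $n_j$ is publicly known. Let $N_j$ be the sum of these upper limits over the subtree of $j$, and let $g_j=g-\mathrm{depth}(j)$.

Each non-root node $j$ shares with its parent an interval $I_j$, initially $[0,N_j]$. In step $t$ it forms

$$J_j=a_j+\sum_{k\text{ child of }j}I_k$$

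from the intervals available before that step. Write $I_j=[x,x+A]$ and $B=N_j\,u(g_j,t-1)$. Node $j$ sends an index $l\in\{0,\dots,m-1\}$ such that

$$J_j\cap I_j\subseteq\Big[x+l\,\frac{A-B}{m},\;x+(l+1)\frac{A-B}{m}+B\Big]. \tag{3}$$

The right side of (3) becomes the new $I_j$.

We call the complete scheme Elected Cluster Majority (ECM).

**Algorithm ECM$(d,\tau)$**

1. *One slot.* Each learner sends its prediction to its neighbors.
2. *$\tau$ slots.* Each head $h$ uses a shortest-path tree on $\mathcal K_{h,d-1}$. Every learner at distance exactly $d$ from $h$ is assigned to one neighbor in this tree. Tree node $j$ sets $a_j$ to the number of $+1$ predictions among itself and the $n_j-1$ learners assigned to it. The tree runs (3) with $g=d-1$. The head then decides $+1$ if and only if the midpoint of $J_h$ is at least $K_{h,d}/2$.
3. *$2d-4$ slots.* Each learner forwards the decision of the highest-ranked head it has heard from, counting itself if it is a head. At the end it outputs that decision.

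In step 2, every link used for $h$ points into the core of $h$. Since the cores of the heads are disjoint, each directed link serves at most one head.

After $t$ slots of step 3, a learner holds the decision of the highest-ranked head within distance $t$, if there is one. The network determines which head this is, so one bit per link suffices. Learner $i$ ends with the decision of $h(i)$.

## V. Performance Guarantees and Converse

Throughout, $\varepsilon\in(0,1)$ and $\eta=2\varepsilon C/L$.

### A. Achievable deadlines

**Lemma 1.** *An index satisfying (3) always exists. After $\tau$ steps, the interval $J$ formed by the root contains $\sum_j a_j$ and has length at most $u(g,\tau)\sum_j n_j$.*

*Proof:* See Appendix A. ∎

**Theorem 1.** *Let $d\ge2$. On every network, ECM$(d,\tau)$ serves level $d$ at slot $\tau+2d-3$ with efficiency $1-\varepsilon$, provided that $u(d-1,\tau)\le\eta$. In particular, it does so*

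*(a) at slot $3d-4$, if $m\ge d/\eta$;*

*(b) at slot $\big(3+\frac1{m-1}\big)d+O(\sqrt d)$, for any fixed $m\ge2$ and $\varepsilon$.*

*Proof:* See Appendix B. ∎

Learners with different preferences between accuracy and delay need different levels. The next theorem serves all of them together.

**Theorem 2.** *There is an alphabet size $m$, depending only on $\varepsilon$ and $p$, such that every network has a protocol with*

$$P_i(T)\le\exp\big(-(1-\varepsilon)CK_{i,d}\big)$$

*for all learners $i$, all $d\ge1$ and all $T\ge(3+\varepsilon)d$. For fixed $p$, one can take $\log m=O(\varepsilon^{-1}\log^2(2/\varepsilon))$.*

*Proof:* See Appendix B. ∎

### B. The converse

The converse rests on a statement about local summaries. For a graph $H$ with vertex set $V$, let $B(z,R)$ be the ball of radius $R$ around $z$. Let $N(U)$ be the set of vertices with a neighbor in $U$.

**Lemma 2.** *For all positive integers $M,R$ and all $\delta\in(0,1]$, there is a finite graph $H$ with the following property. For each $z\in V$, let $f_z:\{-1,+1\}^V\to\{1,\dots,M\}$ be any function that depends only on the coordinates in $B(z,R)$. Then there are a set $U\subseteq V$ with $N(U)\neq\emptyset$ and vectors $x^-,x^+\in\{-1,+1\}^V$ such that*

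1. *$f_z(x^-)=f_z(x^+)$ for every $z\in U$;*
2. *$x^-$ has at most $\delta|N(U)|$ entries $+1$, and $x^+$ has at most $\delta|N(U)|$ entries $-1$.*

*Proof:* See Appendix C. ∎

Thus an observer who hears the summaries from $U$ confuses two almost unanimous, opposite inputs. The exceptions are negligible even compared with the immediate neighborhood of $U$.

**Theorem 3.** *For every $d\ge3$, $m\ge2$ and $c>0$, there is a network on which no protocol serves level $d$ at slot $3d-5$ with efficiency $c$.*

*Proof:* See Appendix D. ∎

A decision can be stored, so the same holds at all earlier slots. Theorems 1(a) and 3 give the exact deadline.

**Corollary 1.** *Let $d\ge3$ and $c\in(0,1)$. The least $T$ for which some finite alphabet can serve level $d$ at slot $T$ with efficiency $c$ on every network is $T=3d-4$.*

Call a speed $v>0$ *attainable* if there are $m$, $c>0$ and $T_0$ such that every network has one protocol that serves level $\lfloor vT\rfloor$ at slot $T$ with efficiency $c$, for all $T\ge T_0$.

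**Corollary 2.** *Every speed below $1/3$ is attainable, and no speed above $1/3$ is.*

The first half is Theorem 2. For the second half, apply Theorem 3 with $d$ so large that $3d-5\ge T_0$ and $v(3d-5)\ge d$.

*Remark 1.* The factor three is caused by sharing links. Any one learner can be served at slot $d$ with $m\ge d/\eta$, by making it the only head and omitting step 3.

*Remark 2.* The degrees and the size of the network in Theorem 3 grow very rapidly with $d$, $m$ and $1/c$. The learner that fails depends on the protocol. The theorem rules out a guarantee that is uniform over networks and learners, and does not describe a typical network.

### C. Impact of the network topology

Call a network *$\lambda$-doubling* if, for every real $\rho>0$, each ball of radius $2\rho$ is covered by $\lambda$ balls of radius $\rho$. Grids of fixed dimension are examples.

**Theorem 4.** *Let $d\ge1$. Level $d$ can be served with efficiency $1-\varepsilon$*

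*(a) at slot $d$ on every tree, if $m\ge d/\eta$;*

*(b) by slot $(1+\varepsilon)d$ on every $\lambda$-doubling network, with $m$ depending only on $\lambda$, $\varepsilon$ and $p$.*

*Proof:* See Appendix E. ∎

## VI. Conclusions and Future Work

We determined the worst-case price of scalable communication in timely detection. When all learners must meet a deadline and the alphabet may not grow with the network, the $d$ slots needed to hear a cluster become $3d-4$. Electing heads with disjoint cores attains this deadline, and no protocol improves on it in the worst case.

Several questions remain. First, for one fixed alphabet and one large level $d$, our bounds leave the slowdown between $3$ and $3+1/(m-1)$. Second, the converse does not cover bounded degrees, or alphabets that grow logarithmically with the network. Third, we have not treated average delay, or accuracies that must be learned from feedback as in [1].

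## Appendix A: Proof of Lemma 1

We show by induction that, after step $t$, the interval $I_j$ contains the subtree sum of $j$ and has length $N_j\,u(g_j+1,t)$. This holds at $t=0$.

Before step $t$, the interval $J_j$ contains the subtree sum. Its length is at most $B$, because each child $k$ has $g_k+1=g_j$. If $g_j=0$, there are no children and $B=0$. Also $B\le A$.

Let $x'$ be the left endpoint of $J_j\cap I_j$. If $x'\le x+A-B$, choose $l$ such that $x'-x$ lies between $l(A-B)/m$ and $(l+1)(A-B)/m$. Otherwise choose $l=m-1$. In both cases (3) holds.

The new length is

$$\frac Am+\Big(1-\frac1m\Big)B=N_j\,u(g_j+1,t),$$

by conditioning on the last binomial trial. Adding the intervals of the root's children proves the lemma. ∎

## Appendix B: Proofs of Theorems 1 and 2

Suppose a learner knows an interval of length at most $\eta K$ that contains the number of $+1$ predictions in a fixed set of $K$ learners. Suppose it decides by comparing the midpoint with $K/2$. An error requires the number $X$ of wrong predictions to be at least $(1-\eta)K/2$. Since $\mathbb E[e^{LX}]=(2(1-p))^K$, Markov's inequality gives

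$$\Pr[\text{error}]\le (2(1-p))^K e^{-L(1-\eta)K/2}=e^{-(1-\varepsilon)CK}. \tag{4}$$

*Proof of Theorem 1.* By Lemma 1, each head $h$ satisfies (4) with $K=K_{h,d}$. Learner $i$ outputs the decision of $h(i)$, so (2) gives (1).

For (a), take $\tau=d-1$. Then $u(d-1,d-1)\le(d-1)/m\le\eta$.

For (b), Chebyshev's inequality gives $u(d-1,\tau)\le\eta$ as soon as $\tau(1-1/m)-d\ge\sqrt{\tau/\eta}$. This holds for some $\tau=\frac m{m-1}d+O(\sqrt d)$. ∎

*Proof of Theorem 2.* Put $\theta=\varepsilon/7$ and $m_0=\lceil2/(\theta\eta)\rceil$. For every level $D=\lfloor(1+\theta)^k\rfloor\ge2$ with $k$ an integer, run ECM$(D,\tau)$ with $m_0$ symbols and $\tau=\lceil(1+\theta)D\rceil$. Start this run after slot $\lfloor\theta D\rfloor$.

Markov's inequality, applied to the number of failed binomial trials, gives

$$u(D-1,\tau)\le\frac{\tau}{m_0(\tau-D)}\le\frac{1+\theta}{\theta m_0}\le\eta .$$

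The run therefore has efficiency $1-\varepsilon$, and it ends by slot $(3+2\theta)D$. At any slot, a learner outputs the decision of the largest finished level.

For $d\ge2$, some level $D$ lies in $[d,(1+\theta)d]$. Its run ends by slot $(3+2\theta)(1+\theta)d\le(3+\varepsilon)d$. For $d=1$, the run with $D=2$ ends at slot 4, which suffices because $T$ is an integer.

A run active in slot $t$ has $\theta D<t\le4D$, and hence $t/4\le(1+\theta)^k<2t/\theta$. So at most $b=1+\lceil\ln(8/\theta)/\ln(1+\theta)\rceil$ runs are active at once. An alphabet of size $m_0^{\,b}$ carries all of them. ∎

## Appendix C: Proof of Lemma 2

Choose $r$ with $2^r>M$, and put $\gamma=\delta4^{-r}/2$.

A *covering map* is a graph homomorphism that maps the edges at each vertex bijectively onto the edges at its image. Over a connected graph, all its fibers have the same size. The girth of a cover is at least that of the base.

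### Step 1: Different majorities with identical local views

We construct connected graphs $G_1,\dots,G_r$, all regular of the same degree $\Delta$ and of girth greater than $2R+1$. Their vertices are colored with $\{0,\dots,r\}$. Each $G_j$ has disjoint nonempty vertex sets $Y_j$ and $Z_j$ such that:

(i) $Y_j$ has color $j$ and contains a fraction at least $1-\gamma$ of the vertices;

(ii) the edges between $Y_j$ and $Z_j$ form a biregular graph with positive degrees;

(iii) the radius-$R$ balls around all vertices of $Z_1\cup\dots\cup Z_r$ are isomorphic as rooted colored trees.

**States.** Put $n=R+2$. A *state* consists of a color and a stack of entries $(k,a)$, where $k$ is an integer *rank* and $a$ is a color. A state is *terminal* if its top entry has rank $n+1$ or its stack has length $R+2$.

A nonterminal state has a *port* $(k,a)$ for every $1\le k\le n$ and $0\le a\le r$. The only port of a terminal state is its top entry. Using port $(k,a)$ from a state of color $a_0$ changes the color to $a$ and acts on the stack as follows:

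- if $(k,a)$ is the top entry, it is popped;
- otherwise $(k+1,a_0)$ is pushed.

A push is undone by using the pushed entry as the next port. Hence the states reachable from $(j,\emptyset)$ form a finite rooted tree, in which depth equals stack length.

**Graphs.** Fix an integer $q\ge2n(r+1)/\gamma$. Replace each state of depth $l$ in this tree by a class of $2q^{R+2-l}$ vertices, with the color of the state. Give each vertex $q^k$ half-edges for each of its ports of rank $k$.

A push through a port of rank $k$ is reversed by a port of rank $k+1$, at a class that is $q$ times smaller. The two ports thus have equally many half-edges in total, and we pair them arbitrarily.

Let $\Delta$ be the largest degree so far, over all $j$. Raise every degree to $\Delta$ by adding *idle* half-edges, and pair these within each class. This is possible because class sizes are even. The result may have loops and multiple edges.

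Next pass to a cover of large girth. A multigraph with edge set $E$ has a cover with fiber $\mathbb Z_2^E$, in which crossing edge $e$ flips coordinate $e$. A cycle of this cover projects to a closed nonbacktracking walk that uses each edge an even number of times. The edges of that walk contain a cycle, so the girth at least doubles. Iterate until it exceeds $2R+1$, and let $G_j$ be a connected component. Its vertices inherit their states, colors and ports.

Let $Y_j$ be the class of $(j,\emptyset)$. Let $Z_j$ be the class reached from it through port $(1,0)$; it has color 0 and the single stack entry $(2,j)$. Property (ii) holds with degrees $q$ and $q^2$.

Counting edges shows that each class of $G_j$ is $q$ times smaller than its parent class. There are at most $(n(r+1))^l$ states of depth $l$. So the number of vertices outside $Y_j$ is at most $|Y_j|\sum_{l\ge1}(\gamma/2)^l\le\gamma|Y_j|$, which gives (i).

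**Proof of (iii).** Call two states *$t$-close* if:

- they have the same color;
- both stacks have length at most $t+1$;
- the stacks can be written as $AW$ and $A'W$, where $W$ is a common, possibly empty, top part and all ranks in $A$ and $A'$ are at most $t+2$.

The states of $Z_1,\dots,Z_r$ are pairwise 0-close.

Let $t<R$. Two $t$-close states have the same ports. Indeed, neither stack has length $R+2$, and either they have the same top entry or neither has a top entry of rank $n+1$. They therefore also have equally many idle half-edges.

Using the same port $(k,a)$ in both leads to $(t+1)$-close states, by three cases.

- If $W$ is nonempty, both perform the same operation on $W$.
- If $W$ is empty and $k>t+2$, both push the same entry, which becomes the new $W$.
- If $W$ is empty and $k\le t+2$, each pops or pushes an entry of rank at most $t+3$.

Idle edges leave the states unchanged, so they too lead to $(t+1)$-close states.

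Now define equivalence relations on the vertices of all the graphs. Write $v\equiv_0v'$ if the colors agree. Write $v\equiv_sv'$ if the colors agree and some bijection between their neighborhoods preserves $\equiv_{s-1}$. Each relation refines the previous one.

By downward induction on $t$, vertices with $t$-close states satisfy $\equiv_{R-t}$. Thus all vertices of $Z_1\cup\dots\cup Z_r$ are equivalent under $\equiv_R$.

Given two of them, build an isomorphism of their balls outward from the roots, matching vertices at depth $t$ that satisfy $\equiv_{R-t}$. At a matched pair of depth $1\le t<R$, the two parents satisfy $\equiv_{R-t-1}$. After one swap, the bijection of neighborhoods therefore maps parent to parent, and it extends the isomorphism to the children. The balls are trees, so no conflict arises. This proves (iii).

### Step 2: One graph that covers them all

We construct $H$ and, for each $j$, a random covering map $\phi:H\to G_j$ with the following property:

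(iv) for each $z\in V$, the vertex $\phi(z)$ is uniform in $G_j$. Given $\phi(z)\in Z_j$, the coloring of $B(z,R)$ pulled back by $\phi$ has a law $\nu_z$ that does not depend on $j$.

A *dart* is an edge with a chosen starting vertex. A *rotation system* chooses a cyclic order of the darts at every vertex. Let $\Omega_j$ be the set of pairs (rotation system, dart) of $G_j$.

On the disjoint union of the $\Omega_j$, let $\pi$ advance the dart in its cyclic order, and let $\iota$ reverse the dart. Both keep the rotation system fixed. They generate a finite permutation group $\Gamma$, and have orders $\Delta$ and 2.

The darts of $H$ are the elements $g\in\Gamma$. The starting vertex of $g$ is the coset $\langle\pi\rangle g$, and its reverse is $\iota g$. For $\omega\in\Omega_j$, send $g$ to the dart of $g\omega$. This map respects reversal and cyclic orders, so it defines a covering map $\phi:H\to G_j$. In particular, $H$ has girth greater than $2R+1$.

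Choose $\omega$ uniformly, and fix $z=\langle\pi\rangle g$. Then $g\omega$ is uniform in $\Omega_j$. So the image of $g$ is a uniform dart, and the cyclic orders at the vertices of $G_j$ are uniform, mutually independent, and independent of that dart.

Condition on $\phi(z)=v$. The image of $g$ and the cyclic order at $v$ match the children of $z$ uniformly with those of $v$. At every other vertex of depth less than $R$, the cyclic order, read from the dart to the parent, gives an independent uniform matching of children. Hence $\phi$ restricts to a uniformly random rooted isomorphism between the two balls. Property (iv) now follows from (iii).

### Step 3: A collision shared by many vertices

Extend each $\sigma\in\{-1,+1\}^r$ by $\sigma_0=+1$. A coloring $\chi$ then defines an input $\sigma\circ\chi$.

Since $2^r>M$, for every $z$ and every coloring $\chi$ of $B(z,R)$ there are distinct $\sigma,\sigma'$ with

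$$f_z(\sigma\circ\chi)=f_z(\sigma'\circ\chi). \tag{5}$$

Draw $z$ uniformly, and draw $\chi$ from $\nu_z$. Some fixed pair $\sigma\ne\sigma'$ satisfies (5) with probability at least $4^{-r}$. After exchanging the two if necessary, there is a $j$ with $\sigma_j=-1$ and $\sigma'_j=+1$.

Use the random covering map $\phi$ for this $j$, and let $\chi$ be the coloring it induces on $H$. Let $U$ be the set of $z\in\phi^{-1}(Z_j)$ that satisfy (5). The size of $\phi^{-1}(Z_j)$ does not depend on $\phi$, and (iv) gives

$$\mathbb E|U|\ge4^{-r}|\phi^{-1}(Z_j)|.$$

Fix a $\phi$ for which $|U|$ is at least this large. Property (ii) lifts to $H$, so counting edges gives

$$|N(U)|\ge4^{-r}|\phi^{-1}(Y_j)|\ge4^{-r}|V|/2.$$

Put $x^-=\sigma\circ\chi$ and $x^+=\sigma'\circ\chi$. They give equal values of $f_z$ for all $z\in U$. On $\phi^{-1}(Y_j)$ they equal $-1$ and $+1$, respectively. By (i), at most $\gamma|V|\le\delta|N(U)|$ vertices remain. ∎

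## Appendix D: Proof of Theorem 3

Take $H$ from Lemma 2 with

$$M=m^{2d-3},\qquad R=2d,\qquad \delta=\min\{1,\,cC/(2L)\}.$$

**The network.** Let $w$ be a large integer, fixed below. The learners are:

- for each $z\in V$, a *group* $S_z$ of $w$ learners;
- for each $z\in V$, a *collector*, linked to every member of $S_{z'}$ for every neighbor $z'$ of $z$ in $H$;
- for each $z\in V$, a *distributor*, linked to the collector of $z$;
- for each nonempty $U\subseteq V$, a *receiver* $i_U$, joined to the distributor of each $z\in U$ by its own path of $d-2$ links.

The interior vertices of the paths are also learners. Call all learners outside the groups *auxiliary*. Their number $A$ does not depend on $w$. The network is connected, and

$$K_{i_U,d}\ge w|N(U)|. \tag{6}$$

**What a receiver can know.** Fix any protocol and let $T=3d-5$. For now, fix its randomness and set all auxiliary predictions to $+1$.

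Let $\mathcal W$ consist of the distributors, the paths and the receivers. Information from the groups enters $\mathcal W$ only on the links from collectors to distributors. A symbol sent on such a link in slot $t$ can affect $i_U$ by slot $T$ only if $t+l\le T$, where $l$ is the distance within $\mathcal W$ from that distributor to $i_U$.

If $z\in U$, then $l=d-2$, so only slots $t\le2d-3$ matter. If $z\notin U$, then $l\ge3(d-2)$, so only slot 1 matters. The symbol of slot 1 depends only on the collector's own prediction, which is fixed.

Let $F_z$ be the first $2d-3$ symbols sent by the collector of $z$ to its distributor. We have shown that $\hat y^T_{i_U}$ is a function of $(F_z)_{z\in U}$.

The string $F_z$ depends only on predictions within distance $2d-4$ of that collector. A path from the collector to a group that passes through $\mathcal W$ has length at least $2d-1$. Any other path to a group projects to a walk of the same length in $H$. Therefore $F_z$ depends only on the groups indexed by $B(z,R)$. It takes at most $M$ values, and it does not depend on $U$.

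**Coupling the two labels.** For each $z$, independently draw two vectors $\xi_z^-$ and $\xi_z^+$ of $w$ predictions, distributed as under the labels $-1$ and $+1$. Let $\xi$ collect these vectors and the randomness of the protocol.

For $x\in\{-1,+1\}^V$, give the group $S_z$ the predictions $\xi_z^{x_z}$. For each fixed $\xi$, the strings $F_z$ become functions of $x$ to which Lemma 2 applies. We obtain a triple $(U,x^-,x^+)$, depending on $\xi$, such that $i_U$ makes the same decision on $x^-$ and $x^+$.

There are at most $8^{|V|}$ triples. So one fixed triple satisfies both conclusions of Lemma 2 with probability at least $8^{-|V|}$ over $\xi$. Let $i=i_U$ for this triple, and let $Q_\pm$ be the law of the predictions and of the protocol's randomness generated from $x^\pm$.

Whenever the two decisions agree, either the decision on $x^-$ is $+1$ or the decision on $x^+$ is $-1$. Hence

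$$Q_-[\hat y_i^T=+1]+Q_+[\hat y_i^T=-1]\ge8^{-|V|}. \tag{7}$$

**Change of measure.** Let $\mathbb P_\pm$ be the true law given $y=\pm1$. Under it, the auxiliary predictions all equal $+1$ with probability at least $p^A$.

On the groups, $Q_\pm$ and $\mathbb P_\pm$ differ in the laws of at most $\delta w|N(U)|$ predictions. By (6), this number is at most $\delta K_{i,d}$. Each of these predictions changes a probability by a factor of at most $e^L$. Thus

$$\mathbb P_\pm\ge p^Ae^{-L\delta K_{i,d}}\,Q_\pm$$

as measures. With (7), this gives

$$P_i(T)\ge\tfrac12\,8^{-|V|}\,p^A\,e^{-cCK_{i,d}/2}.$$

Finally, choose $w$ so that $e^{cCw/2}>2\cdot8^{|V|}p^{-A}$. This choice does not depend on the protocol. Since $K_{i,d}\ge w$, we obtain $P_i(T)>e^{-cCK_{i,d}}$, which violates (1). ∎

## Appendix E: Proof of Theorem 4

(a) Consider a link from $j$ to $k$ in slot $t$. Let $n$ be the number of learners on $j$'s side of the link that are within distance $t-1$ of $j$. We claim that $j$ can give $k$ an interval of length at most $tn/m$ containing the number of $+1$ predictions among them.

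By induction, the previous messages from its other neighbors give $j$ such an interval of length at most $(t-1)n/m$. It intersects this interval with $[0,n]$, and reports which of $m$ equal parts of $[0,n]$ contains the left endpoint. This proves the claim.

After slot $d$, each learner $i$ adds its own prediction count to the intervals just received. It obtains an interval of length at most $dK_{i,d}/m\le\eta K_{i,d}$ for its cluster, and (4) applies.

(b) Put $\rho=\varepsilon d/4$ and $g=\lfloor\rho\rfloor$. Choose a maximal set of centers at pairwise distances greater than $\rho$. Assign each learner to its nearest center, breaking ties by a fixed order of the centers. The resulting cells have disjoint shortest-path trees of height at most $g$.

Run (3) on these trees for $2g$ slots, with $\lceil4/\eta\rceil$ symbols. Markov's inequality gives $u(g,2g)\le\eta/2$. Each center then rounds the left endpoint of its interval to one of $\lceil2/\eta\rceil$ values. This describes an interval for the count in its cell, of length at most $\eta$ times the size of the cell.

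Forward all these values for $d+g$ slots. A learner handles only centers within distance $2d$. That ball is covered by $\lambda^{\lceil\log_2(16/\varepsilon)\rceil}$ balls of radius $\rho/2$, each containing at most one center. So the alphabet size depends only on $\lambda$, $\varepsilon$ and $p$.

Learner $i$ adds the intervals of all centers within distance $d+g$. Their cells are disjoint and together contain $\mathcal K_{i,d}$, so (4) gives (1). The total time is $d+3g\le(1+\varepsilon)d$. ∎
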